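# A Short Proof of the Limit Theorem for Frequentist Model Average Estimators

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hjort and Claeskens (2003) found the limit distribution of a data-weighted average of submodel maximum likelihood estimators, in regular parametric families where the truth is $O(1/\sqrt n)$ away from the smallest model. We give a short, self-contained proof, under a subset of their regularity conditions and with the estimators understood, as usual, to be consistent roots of the likelihood equations. All expansions are made at the null point, where every candidate model is correct, and in coordinates where all models estimate their common parameter in the same way. One application of Fatou's lemma to the finished estimator then moves the result to the true distribution. The proof needs no triangular array limit theory, no likelihood asymptotics for incorrect models, and no inversion of partitioned matrices.

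**KEY WORDS:** *change of measure, local misspecification, model averaging, orthogonal parameters, post-selection estimators*

## 1. Introduction and summary

When the same data are used both to weight a list of models and to fit them, the resulting estimator is typically biased and non-normal, even in large samples. The basic description of this effect is Theorem 4.1 of Hjort and Claeskens (2003), an article we refer to as HC. It splits the limiting error into two independent terms. One is normal and is the same for all averaging schemes. The other is the error made in estimating a linear function of a multinormal mean from a single observation.

**1.1. Where the work lies.** In HC the true distribution changes with the sample size, and most candidate models do not contain it. Their proof rests on three lemmas. The first obtains the limit of the score by the Lindeberg theorem. The second extends maximum likelihood asymptotics to each slightly incorrect submodel. The third inverts each submodel's information matrix in blocks and collects terms, after which the two-term structure appears. We show that none of these calculations is needed.

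**1.2. An illustration: centring a covariate.** Let $Y_i=\theta+\gamma z_i+\varepsilon_i$, with i.i.d. centred normal errors and $\gamma=\delta/\sqrt n$. Suppose $\mu=\theta+\gamma z_0$ is to be estimated, with or without the slope. Once the covariate is centred, both models estimate the intercept by $\bar Y$. If the larger model receives weight $c(D_n)$, where $D_n=\sqrt n\hat\gamma$, then

$$\sqrt n(\hat\mu-\mu)=\sqrt n\,\bar\varepsilon+(\bar z-z_0)\{\delta-c(D_n)D_n\},$$

and the two terms are independent. Our proof performs this centring in a general likelihood.

**1.3. Related work.** The case of one extra parameter is treated in an older manuscript of Hjort, now available as Hjort (2026), again by the Lindeberg theorem. The general result reappears as Theorem 7.1 in Claeskens and Hjort (2008). The survey Claeskens and Hjort (2026), whose $G_S$ notation we adopt, also describes the theory as resting on Taylor expansions and Lindeberg theorems. Related local limit results are given by Liu (2015) for least squares averaging and by Hansen (2016) for shrinkage towards restricted likelihood estimators.

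Our tools are classical. The expansion of the likelihood equations goes back to Cramér (1946). The change of coordinates is the linear form of parameter orthogonalisation; see Neyman (1959) and Cox and Reid (1987). Our first coordinate corresponds, to first order, to the least false narrow-model parameter noted in Hjort (2026). The last step is the standard argument behind Le Cam's third lemma, see van der Vaart (1998, Ch. 6), which we write out in full. Hjort and Claeskens (2003b) themselves remark that their limit experiment is in the spirit of Le Cam. What is offered here is the arrangement of these ideas into a complete proof, which is simpler than any other we know of.

**1.4. The present article.** Section 2 gives the framework and conditions. Section 3 states the theorem, and Section 4 compares proofs and notes some extensions. The proofs are in Section 5.

## 2. The framework

**2.1. Models and estimators.** Let $f(y,\alpha)$ be a family of densities, with $\alpha=(\theta,\gamma)$ of dimension $p+q$. Fix a null point $\alpha_0=(\theta_0,\gamma_0)$ and a vector $\delta\in\mathbb R^q$. The observations $Y_1,\dots,Y_n$ are i.i.d. We write $P_0$ for their law when the density is $f_0=f(\cdot,\alpha_0)$, and $P_n$ for their law when it is

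$$f_{\rm true}(y)=f(y,\theta_0,\gamma_0+\delta/\sqrt n).\tag{2.1}$$

The corresponding expectations are $E_0$ and $E_n$. For a real function $\mu$, the estimand is $\mu_{\rm true}=\mu(\theta_0,\gamma_0+\delta/\sqrt n)$.

For $S\subset\{1,\dots,q\}$, model $S$ fixes $\gamma_j=\gamma_{0,j}$ for $j\notin S$. Let $\hat\alpha_S$ be its maximum likelihood estimator, and put $\hat\mu_S=\mu(\hat\alpha_S)$. The model average estimator is

$$\hat\mu=\sum_S c(S\mid D_n)\,\hat\mu_S,\qquad D_n=\sqrt n(\hat\gamma_{\rm full}-\gamma_0),\tag{2.2}$$

where 'full' refers to $S=\{1,\dots,q\}$.

**2.2. Regularity conditions.** We assume the following.

- **(R1)** The parameter space contains a ball around $\alpha_0$ on which $\log f(y,\alpha)$ is twice continuously differentiable, for each $y$ with $f_0(y)>0$. On this ball the second derivatives are bounded by a function of $y$ with finite mean under $f_0$.
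- **(R2)** Let $U$ and $V$ be the scores for $\theta$ and $\gamma$ at $\alpha_0$. Under $f_0$, the vector $(U,V)$ has mean zero and a finite, positive definite variance matrix $J$, equal to minus the mean Hessian of $\log f$ at $\alpha_0$.
- **(R3)** Each $\hat\alpha_S$ is a consistent root. That is, under $P_0$ it tends to $\alpha_0$ in probability and solves the likelihood equations of model $S$ with probability tending to one.
- **(R4)** The function $\mu$ is differentiable at $\alpha_0$.

These ask no more than HC do. Condition (R1) follows from their (C4), while (R2) and (R4) are among their standing assumptions. Their (C1)–(C3) are not used. Condition (R3) is the meaning of 'maximum likelihood estimator' in Lehmann (1983, Ch. 6), on which HC rely. Some such convention is needed, since local smoothness says nothing about distant maxima. We check at the end of Section 5 that such roots exist, and that (R3) may equally well be assumed under $P_n$.

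**2.3. Notation.** Partition $J$ into blocks $J_{00},J_{01},J_{10},J_{11}$ according to $(\theta,\gamma)$. Write $\mu_\theta$ and $\mu_\gamma$ for the gradients of $\mu$ at $\alpha_0$, and define

$$K=(J_{11}-J_{10}J_{00}^{-1}J_{01})^{-1},\qquad \omega=J_{10}J_{00}^{-1}\mu_\theta-\mu_\gamma,\qquad \tau_0^2=\mu_\theta^tJ_{00}^{-1}\mu_\theta .$$

Let $\pi_S$ be the $|S|\times q$ matrix that extracts the coordinates in $S$, and put

$$G_S=\pi_S^t(\pi_SK^{-1}\pi_S^t)^{-1}\pi_SK^{-1},\qquad \hat\delta(d)=\sum_S c(S\mid d)\,G_S\,d .\tag{2.3}$$

Here $G_\emptyset=0$ and $G_{\rm full}=I$. In HC's notation $G_S=K^{1/2}H_SK^{-1/2}$, so $\hat\delta$ is the function in their (4.2).

## 3. The limit theorem

Let $M\sim N_p(0,J_{00})$ and $D\sim N_q(\delta,K)$ be independent, and define

$$\Lambda_S=\mu_\theta^tJ_{00}^{-1}M+\omega^t(\delta-G_SD).$$

**THEOREM 3.1** (Hjort and Claeskens). *Assume (R1)–(R4). Let the weight functions $c(S\mid d)$ be measurable, sum to one for each $d$, and be continuous at Lebesgue almost every $d$. Then, under $P_n$,*

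$$\sqrt n(\hat\mu-\mu_{\rm true})\to_d\Lambda=\sum_Sc(S\mid D)\Lambda_S=\mu_\theta^tJ_{00}^{-1}M+\omega^t\{\delta-\hat\delta(D)\}.\tag{3.1}$$

*Moreover $E\Lambda^2=\tau_0^2+R(\delta)$, where $R(\delta)=E\{\omega^t\hat\delta(D)-\omega^t\delta\}^2\le\infty$. Each of the formulae*

$$E\Lambda=\omega^t\{\delta-E\hat\delta(D)\},\qquad {\rm Var}\,\Lambda=\tau_0^2+\omega^t\,{\rm Var}\,\hat\delta(D)\,\omega,$$

$$R(\delta)=\omega^tE\big[\{\hat\delta(D)-\delta\}\{\hat\delta(D)-\delta\}^t\big]\omega$$

*holds whenever the moments on its right side exist, as they do for bounded weights.*

**REMARK 3.1.** HC state the theorem for weights with at most countably many discontinuities, which is a special case. The wider form is useful for selection rules. For example, when $K=I$ the limiting AIC rule keeps $\gamma_j$ if $d_j^2>2$, so for $q\ge2$ its weights jump on an uncountable null set. ■

## 4. Concluding remarks

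**4.1. What has been saved.** The Lindeberg argument of HC's Lemma 3.1, with its third-moment and remainder conditions, is replaced by the ordinary central limit theorem. Their Lemma 3.2 is not needed, because no estimator is ever expanded under $P_n$. The block inversions of their Lemma 3.3 reduce to the two uncoupled equations (5.6). The vector $\omega$ arises as a gradient, and the independence of $M$ and $D$ is read off a block-diagonal matrix.

One could also assemble a proof from textbook theorems on linearisation of likelihood estimators, local asymptotic normality and contiguity (van der Vaart, 1998, Chs. 5–7), followed by HC's matrix algebra. That route depends on the proofs of all those theorems. Here a single bound on the Hessian gives both the estimators and the likelihood ratio. Since the measure is changed only at the end, no remainder term has to be carried from $P_0$ to $P_n$.

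**4.2. Regression and dependent data.** The i.i.d. structure and (R1)–(R2) serve only to give a twice continuously differentiable log-likelihood with two properties under $P_0$. First, $n^{-1/2}$ times its gradient at $\alpha_0$ tends in distribution to $N(0,J)$, with $J$ positive definite. Secondly, $-n^{-1}$ times its Hessian tends to $J$ in probability, uniformly over any sequence of balls shrinking to $\alpha_0$. The same proof covers every model that has these properties and satisfies (R3)–(R4).

**4.3. Perturbing $\theta$.** If $\theta_0$ is replaced by $\theta_0+\eta/\sqrt n$ in (2.1) and in $\mu_{\rm true}$, replace $B\delta$ by $\eta+B\delta$ throughout the proof. The limit is unchanged, which is HC's Remark 4.1.

## 5. Proofs

Apart from calculus and elementary integration theory, we use the law of large numbers and the central limit theorem for i.i.d. variables, Slutsky's lemma, and the continuous mapping theorem for maps that are almost surely continuous at the limit. We also use Fatou's lemma in the form

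$$0\le\xi_n\to_d\xi\quad\text{implies}\quad\liminf E\xi_n\ge E\xi,$$

which follows from $E\xi_n\ge E\min(\xi_n,k)\to E\min(\xi,k)$ on letting $k\to\infty$. **All $o_p$ and $O_p$ symbols refer to $P_0$.**

**PROOF OF THEOREM 3.1.**

*Step 1: Centring.* Put $B=J_{00}^{-1}J_{01}$, and introduce coordinates $x=(u,v)\in\mathbb R^p\times\mathbb R^q$ by

$$\alpha_n(x)=\Big(\theta_0+\frac{u-Bv}{\sqrt n},\ \gamma_0+\frac v{\sqrt n}\Big).$$

Model $S$ corresponds to the subspace where $v_j=0$ for $j\notin S$, with $u$ free. The parameter in (2.1) corresponds to $h=(B\delta,\delta)$. Since $\mu_\theta^t(u-Bv)+\mu_\gamma^tv=\mu_\theta^tu-\omega^tv$, condition (R4) gives, uniformly for bounded $x$,

$$\sqrt n\{\mu(\alpha_n(x))-\mu_{\rm true}\}=\mu_\theta^t(u-B\delta)+\omega^t(\delta-v)+o(1).\tag{5.1}$$

Let $\ell_n(x)=\sum_i\log\{f(Y_i,\alpha_n(x))/f_0(Y_i)\}$. By the chain rule, $\nabla\ell_n(0)$ is $n^{-1/2}$ times a sum of $n$ independent copies of $(U,V-B^tU)$. Under $f_0$ the two parts of this vector have covariance $J_{01}-J_{00}B=0$, and its variance matrix is

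$$\Omega={\rm diag}(J_{00},K^{-1}).$$

By the central limit theorem, under $P_0$,

$$X_n=(X_{n,1},X_{n,2})=\Omega^{-1}\nabla\ell_n(0)\to_d X=(X_1,X_2)\sim N_{p+q}(0,\Omega^{-1}).\tag{5.2}$$

*Step 2: Expansion at the null point.* We have $\nabla^2\ell_n(x)=n^{-1}\sum_iA(Y_i,x/\sqrt n)$, where $A(y,z)$ is the Hessian of $z\mapsto\log f(y,\alpha_1(z))$. As the change of coordinates is affine, (R2) gives $E_0A(Y_1,0)=-\Omega$. For small $\varepsilon>0$, the triangle inequality and the law of large numbers therefore give

$$\sup_{\|x\|\le\varepsilon\sqrt n}\|\nabla^2\ell_n(x)+\Omega\|\le E_0\sup_{\|z\|\le\varepsilon}\|A(Y_1,z)-A(Y_1,0)\|+o_p(1).\tag{5.3}$$

The expectation tends to zero with $\varepsilon$, by (R1) and dominated convergence. So for any random $x_n=o_p(\sqrt n)$, the Hessian is $-\Omega+o_p(1)$ uniformly on the segment from $0$ to $x_n$. Integrating once along this segment, and twice along the segment from $0$ to $h$, we get

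$$\nabla\ell_n(x_n)=\Omega(X_n-x_n)+o_p(1)\|x_n\|,\tag{5.4}$$

$$\ell_n(h)=h^t\Omega X_n-\tfrac12h^t\Omega h+o_p(1).\tag{5.5}$$

Let $\hat x=(\hat u,\hat v)$ be the coordinates of $\hat\alpha_S$. By (R3), equation (5.4) applies to $\hat x$, and with probability tending to one $\nabla\ell_n(\hat x)$ is orthogonal to the subspace of model $S$. In particular it is orthogonal to $\hat x$, so that

$$\hat x^t\Omega\hat x=\hat x^t\Omega X_n+o_p(1)\|\hat x\|^2 .$$

Since $\Omega$ is positive definite and $X_n=O_p(1)$, this forces $\hat x=O_p(1)$. The likelihood equations now read

$$J_{00}(X_{n,1}-\hat u)=o_p(1),\qquad \pi_SK^{-1}(X_{n,2}-\hat v)=o_p(1).\tag{5.6}$$

Inserting $\hat v=\pi_S^t\pi_S\hat v$ and solving gives $\hat u=X_{n,1}+o_p(1)$ and $\hat v=G_SX_{n,2}+o_p(1)$. For the full model this says $D_n=X_{n,2}+o_p(1)$. By (5.1),

$$\sqrt n(\hat\mu_S-\mu_{\rm true})=g_S(X_n)+o_p(1),\quad\text{where } g_S(u,v)=\mu_\theta^t(u-B\delta)+\omega^t(\delta-G_Sv).$$

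Put $T_n=\sqrt n(\hat\mu-\mu_{\rm true})$ and $L_n=\exp\ell_n(h)$. Also let $g(u,v)=\sum_Sc(S\mid v)g_S(u,v)$, and let $\phi$ be the density of $X$. The weights sum to one, so $T_n=\sum_Sc(S\mid D_n)\sqrt n(\hat\mu_S-\mu_{\rm true})$. They are almost surely continuous at $X_2$, which has a density. Hence (5.2), (5.5), Slutsky's lemma and continuous mapping give

$$(T_n,L_n)\to_d\Big(g(X),\ \frac{\phi(X-h)}{\phi(X)}\Big)\quad\text{under }P_0.\tag{5.7}$$

*Step 3: Change of measure.* Let $\psi:\mathbb R\to[0,1]$ be continuous. Where the density of $P_0$ is positive, $L_n$ is the ratio of the densities of $P_n$ and $P_0$. By (5.7) and Fatou's lemma,

$$\liminf E_n\psi(T_n)\ \ge\ \liminf E_0\{\psi(T_n)L_n\}\ \ge\ \int\psi(g(x))\,\phi(x-h)\,dx\ =\ E\psi(g(X+h)).$$

The same inequality for $1-\psi$ gives the matching bound on the limit superior. Thus $T_n\to_d g(X+h)$ under $P_n$.

Finally, put $M=J_{00}X_1$ and $D=X_2+\delta$. Since $\Omega^{-1}={\rm diag}(J_{00}^{-1},K)$, these are independent and have the distributions specified in Section 3. Also $g_S(X+h)=\Lambda_S$, so $g(X+h)=\Lambda$, which proves (3.1). The term $\mu_\theta^tJ_{00}^{-1}M$ is $N(0,\tau_0^2)$ and independent of $D$. Given $D$, therefore, $\Lambda$ has mean $\omega^t\{\delta-\hat\delta(D)\}$ and variance $\tau_0^2$. All the moment formulae follow by averaging over $D$. ■

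**PROOF OF THE CLAIMS ABOUT (R3).** This is not needed for Theorem 3.1. It confirms the two statements in Section 2.2, using (5.2), (5.3) and (5.5), which do not depend on (R3).

For existence, let $\lambda$ be the smallest eigenvalue of $\Omega$, and fix $\varepsilon$ so that the expectation in (5.3) is below $\lambda/2$. With $P_0$-probability tending to one, $\ell_n$ is strictly concave on the ball $\|x\|\le\varepsilon\sqrt n$ and there satisfies

$$\ell_n(x)\le\|x\|\,\|\Omega X_n\|-\tfrac14\lambda\|x\|^2 .$$

Its maximiser over the part of the ball in model $S$ has $\ell_n\ge\ell_n(0)=0$, and hence has norm at most $4\|\Omega X_n\|/\lambda=O_p(1)$. With probability tending to one it lies in the interior of the ball, so it is a consistent root.

For the second claim, any events $F_n$ and any $a>0$ satisfy

$$P_0(F_n)\le P_0(L_n\le a)+P_n(F_n)/a .$$

By (5.2) and (5.5), $L_n$ tends in distribution under $P_0$ to a strictly positive variable. Letting $n\to\infty$ and then $a\to0$ shows that $P_n(F_n)\to0$ implies $P_0(F_n)\to0$. A consistent root under $P_n$ is therefore a consistent root under $P_0$. ■

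## References

- Claeskens, G. and Hjort, N.L. (2008). *Model Selection and Model Averaging*. Cambridge University Press, Cambridge.
- Claeskens, G. and Hjort, N.L. (2026). Focused information criteria. arXiv:2608.01082.
- Cox, D.R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference [with discussion]. *Journal of the Royal Statistical Society, Series B* **49**, 1–39.
- Cramér, H. (1946). *Mathematical Methods of Statistics*. Princeton University Press, Princeton.
- Hansen, B.E. (2016). Efficient shrinkage in parametric models. *Journal of Econometrics* **190**, 115–132.
- Hjort, N.L. (2026). Estimation in moderately misspecified models. Earlier manuscript, posted as arXiv:2603.24632.
- Hjort, N.L. and Claeskens, G. (2003). Frequentist model average estimators. *Journal of the American Statistical Association* **98**, 879–899.
- Hjort, N.L. and Claeskens, G. (2003b). Rejoinder to the discussants. Posted as arXiv:2602.22803.
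- Lehmann, E.L. (1983). *Theory of Point Estimation*. Wiley, New York.
- Liu, C.-A. (2015). Distribution theory of the least squares averaging estimator. *Journal of Econometrics* **186**, 142–159.
- Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume* (ed. U. Grenander), 213–234. Almqvist and Wiksell, Stockholm.
- van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.
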